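\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\euc}{\mathbb E}
\newcommand{\Domain}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\catzero}{\mbox{\sc cat($0$)}}
\newcommand{\catone}{\mbox{\sc cat($1$)}}
\newcommand{\catk}{\mbox{\sc cat($K$)}}

\begin{document}

\title[APERIODIC ESCAPE FROM SIMPLE PURSUIT]{APERIODIC ESCAPE FROM SIMPLE
PURSUIT ON SMOOTH EUCLIDEAN DOMAINS}
\author{Claude}
\date{Autonomous unpublished manuscript}

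\begin{abstract}
We construct a compact domain in $\euc^3$, with $C^\infty$ boundary and
diffeomorphic to a ball, whose intrinsic metric has a bi-infinite local
geodesic but no closed one. When the domain is scaled to be \catone, an
evader with initial lead less than $\pi$ can escape discrete-time simple
pursuit on it, but cannot do so periodically. Such domains exist in
$\euc^n$ for every $n\ge3$, and not in the plane. In $\euc^4$ the
bi-infinite local geodesics can be made to follow any prescribed binary
subshift, such as the Thue--Morse shift.
\end{abstract}

\maketitle

\section{Introduction}

This paper has two aims:
\begin{enumerate}
\item We show that a region of space can hold an infinite taut string
while holding no taut loop. Precisely, some smooth compact ball in
$\euc^3$, with its intrinsic metric, has a \emph{bi-infinite local
geodesic} and no \emph{closed local geodesic} (Theorem~\ref{thm:main}).
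Three is the least dimension in which this can happen. We determine all
the bi-infinite local geodesics of our domains (Theorem~\ref{thm:walks}),
and in $\euc^4$ we prescribe them by an arbitrary binary subshift
(Theorem~\ref{thm:subshift}).
\item We apply this to a question about \emph{simple pursuit}, in which
the pursuer always steps toward the evader: if the evader can escape on a
compact playing field, can it escape by running laps? For the
discrete-time game on smooth \catone\ Euclidean domains, with initial
separation less than $\pi$, the answer is yes in the plane and no in every
higher dimension (Corollary~\ref{cor:game}).
\end{enumerate}

Only basic \catk\ geometry is needed, as found in \cite{BH99}. The
differential equation for geodesics in the presence of an obstacle is
recalled, with a proof, in the appendix.

\subsection{Motivation}

Alexander, Bishop and Ghrist \cite{ABG10} bound the total curvature of an
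unsuccessful pursuer in a \catone\ space. They deduce that if the space is
compact and the initial separation is less than $\pi$, then the pursuit
curve accumulates on a bi-infinite local geodesic
\cite[Proposition~16]{ABG10}. They also observe that it need not
accumulate on a closed one, since the players may wind around two holes in
the order given by the Thue--Morse word \cite[Remark~19]{ABG10}. In that
example aperiodicity is the evader's choice: circling one hole would serve
as well. We ask whether the playing field can make it compulsory.

Loops are the usual means of deciding such games. Bramson, Burdzy and
Kendall \cite{BBK14} prove that in suitably regular Euclidean domains a
\emph{stable rubber band} guarantees evasion, while uniform
contractibility of loops guarantees capture. Stable and semi-stable rubber
bands are closed local geodesics \cite[Lemma~2.10]{BBK14}. Our examples
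have no closed local geodesics, even unstable ones, and simple pursuit
still fails on them.

The closest earlier work we know is that of Bangert and R\"ottgen
\cite{BR12}. They construct a Riemannian metric on the four-dimensional
ball, with strictly convex boundary, that has a complete geodesic but no
closed geodesic. Geiges, R\"ottgen and Zehmisch \cite{GRZ14} construct
Reeb flows on $\R^{2n+1}$, $n\ge2$, standard outside a compact set, with
trapped orbits but no periodic ones. By Eliashberg and Hofer \cite{EH94}
this is impossible on $\R^3$. From \cite{BR12,GRZ14} we take the idea of a
quantity that is monotone along all orbits and stationary only on a chosen
set.

In our problem the metric is flat and only the boundary can be chosen. In
$\euc^3$ all bending therefore takes place on a surface, whose geodesic
flow is three-dimensional. Our monotone quantity is the momentum of a
\emph{screw motion}. The planes orthogonal to a screw motion form a
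contact structure, and its holonomy turns the problem into one of
arithmetic on the real line.

\section{Periodic escape}

\subsection{Definitions}

A \emph{domain} is a compact connected $n$-dimensional submanifold of
$\euc^n$ with $C^\infty$ boundary, carrying its length metric. It is a
\emph{smooth ball} if it is diffeomorphic to the closed $n$-ball. Every
domain is \catk\ for some $K$ \cite[Theorem~12]{ABG10}, and so is \catone\
after scaling. Local geodesics have unit speed. A local geodesic is
\emph{bi-infinite} if it is defined on $\R$, and \emph{closed} if it is
also periodic. Self-intersections are allowed.

In \emph{simple pursuit} with step $D$ on a \catone\ space, the evader
chooses points $E_i$ with $d(E_i,E_{i+1})\le D$, and $P_{i+1}$ is the
point at distance $D$ from $P_i$ on the geodesic $[P_i,E_i]$. Put
$L_i=d(P_i,E_i)$. \emph{We always assume $D<L_0<\pi$.} The $L_i$ do not
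increase, and the game stops if $L_i\le D$. As in \cite{LNP19}, the evader
\emph{wins} if the game goes on forever and $\lim L_i>D$.

\begin{prop}\label{prop:game}
Let $X$ be a compact \catone\ space.
\begin{enumerate}
\item[(a)] Given $0<D<L_0<\pi$, the evader wins some game with these data
if and only if $X$ has a bi-infinite local geodesic.
\item[(b)] If the evader wins a game in which the set $\{E_i\}$ is finite,
then $X$ has a closed local geodesic. If $X$ has a closed local geodesic,
then for a suitable $D$ the evader wins a game with $E_i$ periodic.
\end{enumerate}
\end{prop}

\begin{proof}
Local geodesics of length less than $\pi$ minimize
\cite[Proposition~II.1.4]{BH99}. So if $\gamma$ is bi-infinite, then
$P_i=\gamma(iD)$, $E_i=\gamma(iD+L_0)$ is a win for the evader. It is
periodic if $\gamma$ is closed and $D$ divides its length. The other
direction of (a) is \cite[Proposition~16]{ABG10}.

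Suppose $L_i\to L>D$ and $\{E_i\}$ is finite. Let $(a,b,c)$ be a triple
that equals $(E_{i-1},E_i,E_{i+1})$ for infinitely many $i$. Along a
subsequence of these, $P_i\to P$ and $P_{i+1}\to P'$. Then $P'\in[P,b]$
and
\[
d(P,a)=d(P',b)=L-D>0,\qquad d(P,b)=d(P',c)=L.
\]
Hence $d(a,b)=d(b,c)=D$, $a\in[P,b]$ and $b\in[P',c]$. The geodesics
$[a,b]$ and $[P',b]$ share a final segment, so $[a,b]\cup[b,c]$ is a local
geodesic. This applies to all but finitely many $i$, so a tail of the
evader's polygonal path is a local geodesic. Some pair $(E_i,E_{i+1})$
recurs in this tail, and the piece between two occurrences is a closed
local geodesic.
\end{proof}

\subsection{Escape without closed geodesics}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge3$ there is a smooth ball in $\euc^n$ that has a
bi-infinite local geodesic and no closed local geodesic.
\item[(b)] A domain in $\euc^2$ that has a bi-infinite local geodesic has
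a closed one.
\end{enumerate}
\end{theorem}

Part (b) is a standard observation, included to show that (a) is sharp.
Proposition~\ref{prop:game} translates the theorem as follows.

\begin{cor}\label{cor:game}
Consider discrete-time simple pursuit with $L_0<\pi$. For every $n\ge3$
there is a \catone\ smooth ball in $\euc^n$ on which the evader can win
from suitable starting positions, but on which every winning sequence
$E_i$ takes infinitely many values. In particular, none is eventually
periodic. On a \catone\ domain in $\euc^2$, if the evader wins some game,
then it wins a periodic game for a suitable step $D$.
\end{cor}

We derive Theorem~\ref{thm:main} from a realization theorem, to be proved
in Section~\ref{sec:walks}.

\begin{definition}
Let $C\subset\R$, and let $\alpha_1,\dots,\alpha_m$ be distinct nonzero
real numbers, called \emph{steps}. A \emph{walk in $C$} is a sequence
$(y_k)_{k\in\Z}$ in $C$ such that every difference $y_{k+1}-y_k$ is a
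step.
\end{definition}

\begin{theorem}\label{thm:walks}
Let $C\subset\R$ be compact and of measure zero, let finitely many steps
be given, and let $n\ge3$. There is a smooth ball in $\euc^n$ whose
bi-infinite local geodesics, up to translation and reversal of the
parameter, correspond bijectively to the walks in $C$, up to shift of the
index. Closed local geodesics correspond to periodic walks.
\end{theorem}

Thin sets that carry walks have been studied on the circle under the name
of $\alpha\beta$-sets \cite{Kat79,FX18}. We need one on the line, and
obtain it from the prefix decomposition of a substitution, as in Dumont
and Thomas \cite{DT89}.

\begin{lemma}\label{lem:cubic}
Let $\mu$ be the root of $\mu^3=1+3\mu$ in $(-\frac12,0)$. For the steps
$1,\mu,\mu^2$, some compact set of measure zero contains a walk, and no
walk is periodic.
\end{lemma}

\begin{proof}
The cubic has no rational root, so the steps are rationally independent
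and no walk is periodic.

For a word $W$ in the letters $1,2,3$, let $\alpha(W)$ be the sum of
$\mu^{j-1}$ over its letters $j$. The substitution
\[
\sigma:\quad 1\mapsto2,\qquad 2\mapsto3,\qquad 3\mapsto1222
\]
satisfies $\alpha(\sigma W)=\mu\,\alpha(W)$. Let $C$ be the closure of the
set of all $\alpha(U)$, where $U$ is a prefix of some $\sigma^k(j)$,
$k\ge0$. For $k\ge1$, a prefix of $\sigma^k(j)$ has the form
$\sigma(U)V$, where $U$ is a prefix of $\sigma^{k-1}(j)$ and $V$ has at
most three letters. By induction $C\subset[-6,6]$.

Give the letters the weights $1,2,4$. Then $\sigma$ at most doubles
weight, so $\sigma^N(j)$ has at most $2^{N+2}$ letters. For $k\ge N$, a
prefix of $\sigma^k(j)$ has the form $\sigma^N(U)V$, where
$|\alpha(U)|\le6$ and $V$ is a proper prefix of one of the three words
$\sigma^N(i)$. Apart from finitely many points, $C$ is therefore covered
by $3\cdot2^{N+2}$ closed intervals of length $12|\mu|^N$. Since
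$2|\mu|<1$, it has measure zero.

The words $\sigma^k(1)$ become arbitrarily long, so $C$ contains
arbitrarily long finite walks. Index each from its middle. By compactness,
a subsequence converges termwise to a walk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming
Theorem~\ref{thm:walks}]
For (a), apply Theorem~\ref{thm:walks} to the set of
Lemma~\ref{lem:cubic}. For (b), a simply connected planar domain is
\catzero\ \cite{ABB93}. Its local geodesics minimize, so none is
bi-infinite. In any other planar domain, a shortest noncontractible loop
is a closed local geodesic.
\end{proof}

\section{Domains with monotone momentum}

Write $\euc^n=\euc^{n-1}\times\R$, and let $Y$ be the Killing field with
flow $(x,z)\mapsto(e^{tA}x,z+t)$, where $A$ is skew-symmetric. We use the
coordinates $(w,z)$, where $w=e^{-zA}x$. In these coordinates
$Y=\partial_z$. Since $|w|=|x|$, the set
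\[
Z_R=\{|w|<R,\ |z|<1\}
\]
is an ordinary convex cylinder. The \emph{momentum} of a curve $\gamma$ is
$p=\langle Y,\gamma'\rangle$.

\begin{definition}
A \emph{terrain} of radius $R$ is a smooth function $G:\euc^n\to[-1,1]$
such that $0$ is a regular value, $G=1$ for $|w|\ge R$, and
$\partial_zG\ge0$, and whose \emph{cliff set}
\[
\Lambda=\{G=0,\ \partial_zG=0\}
\]
lies in $Z_R$.
\end{definition}

Thus the obstacle $\{G<0\}$ shrinks as one follows $Y$, and $\Lambda$ is
the compact set where $Y$ is tangent to its boundary.

\begin{lemma}\label{lem:terrain}
For every terrain there is a smooth ball $\Domain$ that agrees with
$\{G\ge0\}$ in $Z_R$, and in which every bi-infinite local geodesic
$\gamma$ has the following properties.
\begin{enumerate}
\item[(a)] Its momentum is nonincreasing. Each of the limits
$p(\pm\infty)$ is the momentum of some bi-infinite local geodesic of
constant momentum.
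\item[(b)] If its momentum is constant, then $T=\gamma^{-1}(\Lambda)$ has
positive measure, and the components of $\R\setminus T$ are bounded
intervals on which $\gamma$ is straight. In particular, $\gamma$ lies in
$Z_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth function $b(z)$ that vanishes on $[-1,1]$, has $b'>0$
elsewhere, and satisfies $b(\pm2)=\pm1$. Put
\[
F=G+b(z),\qquad F_t=(1-t)F+t(z+2),\quad 0\le t\le1.
\]
Zero is a regular value of every $F_t$, because $\partial_zF_t>0$ unless
$t=0$ and $|z|\le1$, in which case $F_t=G$ and $dF_t=dG$. Each zero set
lies in $|z|\le2$, and coincides with the hyperplane $z=-2$ where
$|w|\ge R$. By isotopy extension, a diffeomorphism supported in
$\{|w|\le R+1,\ |z|\le3\}$ carries $\{z\ge-2\}$ onto $\{F\ge0\}$. Let
$B\subset\{z\ge-2\}$ be a smooth convex body containing
$\{|w|\le R+2,\ -2\le z\le4\}$. The diffeomorphism carries $B$ onto
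$\Domain=B\cap\{F\ge0\}$, which is therefore a smooth ball.

By Lemma~\ref{lem:equation} of the appendix, $\gamma''=\kappa\nu$ almost
everywhere, where $\nu$ is the outward unit normal, $\kappa\ge0$, and
$\kappa=0$ off the boundary. Since $Y$ is Killing,
\[
p'=\kappa\,\langle Y,\nu\rangle .
\]
Near a point with $F>0$ or $|w|>R$, the domain coincides with the convex
set $B$, so $\gamma$ is straight there. At all other boundary points,
$\langle Y,\nu\rangle=-\partial_zF/|\nabla F|\le0$, with equality exactly
on $\Lambda$. So $p$ is nonincreasing, and if it is constant then
$\gamma''=0$ almost everywhere off $T$. Part (b) follows, since $\Domain$
contains no Euclidean ray.

For the rest of (a), note that $\gamma''$ is bounded. So if
$s_i\to\pm\infty$, a subsequence of the curves $\gamma(\cdot+s_i)$
converges in $C^1$ on compact sets. The limit has constant momentum
$p(\pm\infty)$. It is a local geodesic because local geodesics in a \catk\
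space minimize on intervals of a fixed length.
\end{proof}

\section{Realization of walks}\label{sec:walks}

We prove Theorem~\ref{thm:walks}, first for $n=3$. A curve orthogonal to a
screw field changes height roughly in proportion to the area it encircles.
We run $m$ belts around a system of pillars, so that a circuit of the
$j$th belt changes height by the $j$th step. The pillars taper strictly
except at heights corresponding to $C$. Tapering alters the enclosed
areas, so each belt is given pillars on both of its sides, with tapers
matched to cancel exactly.

Three small constants $\rho,\omega,\eps$ will be fixed, in that order.
Scaling $C$ and the steps together, we assume $|\alpha_j|<4$.

\subsection{Pulleys and belts}

Let $Q_j\subset\C$ be the oriented quadrilateral with successive vertices
\[
0,\qquad 2+i,\qquad -i\alpha_j/4,\qquad -2+i .
\]
No three of these are collinear. The quadrilateral turns left at $0$ and
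right at its third vertex, and
$\int_{Q_j}\im(\bar w\,dw)=-\alpha_j$.

Rotate the $Q_j$ about $0$ through small generic angles. Then no three of
the $3m+1$ vertices are collinear. Indeed, for three vertices not
belonging to a single $Q_j$, collinearity is an analytic condition on the
angles. It does not hold identically, since one of the three can be moved
around a circle while the other two remain fixed and distinct.

Call a vertex $v$ \emph{left} or \emph{right} according to the turn made
there. Orient the circles $\theta\mapsto v+re^{i\theta}$ counterclockwise
at left vertices and clockwise at right vertices. For $v\ne0$, the angles
$\theta$ at which the oriented tangent lies between the incoming and
outgoing edge directions form an arc of length less than $\pi$. Let
$\theta_v$ be its midpoint, and let $J_v$ be a closed arc of length less
than $\pi$ containing it in its interior. Put $\theta_0=-\pi/2$ and
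$J_0=[-3\pi/4,-\pi/4]$. The interior of $J_0$ contains the corresponding
arc for every $Q_j$.

For each pair of vertices not joined by an edge, choose a point between
them that lies on no edge, using distinct points for distinct pairs. About
these points choose disjoint closed disks in $|w|<3$ that miss all edges.
These are the \emph{blockers}. The \emph{pulleys} are the closed disks of
radius $\rho$ about the vertices.

For small radii $r_-,u,r_+$, the \emph{belt} $B_j(r_-,u,r_+)$ is the
following $C^1$ rounding of $Q_j$. It starts at $-ir_-$ along the circle
$|w|=r_-$. It passes the other three vertices in order, along circles of
radius $r_-$ at left vertices and $u$ at right vertices. It finishes along
the circle $|w|=r_+$ at $-ir_+$. Consecutive circles are joined by the
common tangent that respects their orientations, which we call the
\emph{edge tangent}.

We may fix $\rho$, and dilate each $Q_j$ about $0$ by a factor close to
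$1$, so that the belts $B_j=B_j(\rho,\rho,\rho)$ satisfy:
\begin{enumerate}
\item[(B1)] $\int_{B_j}\im(\bar w\,dw)=-\alpha_j$.
\item[(B2)] The pulleys and blockers are disjoint and lie in $|w|<3$. An
edge tangent misses all of these disks except the two that it joins. The
arc of a belt about $v$ lies over the interior of $J_v$ and has $\theta_v$
in its interior.
\item[(B3)] Any other common tangent segment of two pulleys either crosses
the interior of a blocker, or has an endpoint whose angle is outside the
corresponding $J_v$.
\end{enumerate}
Indeed, with dilation factor $\lambda$, the integral in (B1) tends to
$-\lambda^2\alpha_j$ as $\rho\to0$. The intermediate value theorem
therefore gives (B1), with factors tending to $1$. Condition (B2) holds
for small $\rho$. For (B3), the common tangents of nonadjacent pulleys
cross their blocker when $\rho$ is small. The four common tangents of
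adjacent pulleys touch each pulley near one of two antipodal angles, and
are distinguished by these choices. One of the two angles is interior to
$J_v$, so the other is outside $J_v$.

\subsection{The screw motion}

Write $\euc^3=\C\times\R$ and take $A=i\omega$. The point with coordinates
$(w,z)$ is then $(e^{i\omega z}w,z)$. Call a curve \emph{Legendrian} if it
is orthogonal to $Y$, that is, if
\begin{equation}\label{eq:legendrian}
dz=-\omega\,\frac{\im(\bar w\,dw)}{1+\omega^2|w|^2}.
\end{equation}
A $C^1$ curve in the $w$-plane has a unique Legendrian lift with given
initial height, and different lifts differ by the flow of $Y$.

For small $\omega$ and $|v|\le3$, the Euclidean Hessian of
$f_v=|w-v|^2$ satisfies
\begin{equation}\label{eq:hessian}
\nabla^2f_v(e,e)\ge1\qquad
\text{for unit vectors $e\perp Y$ at points with $|w|\le3$.}
\end{equation}
By invariance under the flow it suffices to check this at $z=0$. There it
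follows by compactness, since the value is $2$ when $\omega=0$.

Momentum is constant along straight lines. So the straight segment between
the points with coordinates $(w_0,0)$ and $(w_1,h)$ is Legendrian exactly
when
\[
h+\omega\im(\bar w_0e^{i\omega h}w_1)=0 .
\]
If $|w_0|,|w_1|<3$ and $9\omega^2<1$, this equation has a unique solution
$h$, which depends smoothly on $(\omega,w_0,w_1)$. We call the projection
of the segment to the $w$-plane the \emph{chord} from $w_0$ to $w_1$. It
stays in $|w|<3$, and is straight when $\omega=0$.

Tangency of a chord to two circles at its endpoints is a pair of equations
for the two angles of contact. When $\omega=0$ and the disks are disjoint
there are four solutions. At each, the Jacobian is diagonal, with entries
$\pm|w_1-w_0|$. The implicit function theorem and compactness now give
$\delta>0$, smaller than the radius of every pulley and blocker, with the
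following property. For small $\omega$ and radii within $\delta$ of
$\rho$, the circles about two vertices have exactly four common tangent
chords, and these vary smoothly. Moreover (B2) and (B3) hold for chords,
even if the radii of the disks to be missed or crossed are changed by up
to $\delta$.

From now on, edge tangents and belts are made of chords. By
\eqref{eq:legendrian}, a Legendrian lift of $B_j(r_-,u,r_+)$ rises by
$\omega H_j$, where
\[
H_j(\omega;r_-,u,r_+)=
-\int_{B_j(r_-,u,r_+)}\frac{\im(\bar w\,dw)}{1+\omega^2|w|^2}.
\]

\begin{lemma}\label{lem:balance}
Near $(0;\rho,\rho)$ there is a smooth function $U_j(\omega;r_-,r_+)$,
with $U_j(0;\rho,\rho)=\rho$ and with positive partial derivatives in
$r_-$ and $r_+$, such that $H_j(\omega;r_-,U_j,r_+)=\alpha_j$.
\end{lemma}

\begin{proof}
By (B1), $H_j=\alpha_j$ at $(0;\rho,\rho,\rho)$. Increase one of the three
radii at unit rate, keeping $\omega=0$, and let $V$ be the variation field
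of the belt. Integration by parts gives
\[
-\dot H_j=\bigl[\im(\bar wV)\bigr]+2\int\langle V,N\rangle\,ds,
\]
where $N$ is the unit normal pointing to the right. The boundary term
vanishes because the endpoints move radially. The function
$\langle V,N\rangle$ equals $1$ on growing left arcs, $-1$ on growing
right arcs, and $0$ on the other arcs. It interpolates affinely along the
straight pieces. Each of the three radii governs an arc of positive
length. Hence $\partial H_j/\partial r_\pm<0$ and
$\partial H_j/\partial u>0$, and the implicit function theorem applies.
\end{proof}

Fix $\omega>0$ small enough for all of the above, and so that
$|U_j(\omega;\rho,\rho)-\rho|<\delta/4$. Put
\[
C_0=\omega C,\qquad a_j=\omega\alpha_j .
\]
It suffices to realize the walks in $C_0$ with steps $a_j$. By
\eqref{eq:legendrian} we may also assume that a Legendrian curve in
$|w|<3$ stays in $Z_3$ if it starts at a height in $C_0$ and its
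projection has length at most $100$. All the belts and arcs below are much
shorter than this.

\subsection{The pillars}

Choose a smooth function $q\ge0$ on $\R$ that vanishes exactly on $C_0$
and equals $e^{-y^2}$ for large $|y|$. Set
\[
r(y)=\rho-\eps\int_0^yq,\qquad
u_j(y)=U_j\bigl(\omega;r(y),r(y+a_j)\bigr).
\]
Here $\eps>0$ is small, and all implied constants below are independent of
$\eps$. For $y\in\R$, let $\Gamma_{j,y}$ be the Legendrian lift of
$B_j(r(y),u_j(y),r(y+a_j))$ that starts at height $y$. By
Lemma~\ref{lem:balance}, \emph{it ends at height $y+a_j$ exactly.}

For a vertex $v\ne0$ of $Q_j$, let $r_v(y)$ be the radius of the arc of
$\Gamma_{j,y}$ about $v$, and let $z_v(y)$ be its height at the angle
$\theta_v$. Put $r_0(y)=r(y)$ and $z_0(y)=y$. For every vertex $v$, let
$A_{v,y}$ be the Legendrian lift of the oriented arc
\[
v+r_v(y)e^{i\theta},\qquad\theta\in J_v,
\]
that has height $z_v(y)$ at $\theta_v$. Thus $\Gamma_{j,y}$ consists of
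subarcs of $A_{0,y}$, of $A_{v,y}$ for the other three vertices of $Q_j$,
and of $A_{0,y+a_j}$, joined by four straight segments.

We have $r_v'\le0$. Let $C_v$ be the zero set of $r_v'$. By
Lemma~\ref{lem:balance},
\begin{equation}\label{eq:Cv}
C_v=\begin{cases}
C_0&\text{if $v$ is a left vertex},\\
C_0\cap(C_0-a_j)&\text{if $v$ is a right vertex of $Q_j$}.
\end{cases}
\end{equation}

The height of $A_{v,y}$ at the angle $\theta$ is $y+\zeta_v(\theta,y)$,
where $\zeta_v$ is a fixed smooth function of $\theta$, $r(y)$ and, when
$v\neq0$, $r(y+a_j)$. It is defined for $\theta$ near $J_v$. Extend it to
all $\theta$ by a fixed cutoff equal to $1$ near $J_v$. Then
$\partial_y\zeta_v=O(\eps)$, and in particular
\begin{equation}\label{eq:slow}
z_v'=1+O(\eps),\qquad r_v'=O(\eps).
\end{equation}
So $z=y+\zeta_v(\theta,y)$ has a unique solution $y=y_v(\theta,z)$. It
satisfies $\partial_zy_v>0$, and its first and second derivatives are
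$O(1)$. Choose a smooth $\psi_v(\theta)\ge0$ vanishing exactly on $J_v$,
and put
\[
R_v(\theta,z)=r_v\bigl(y_v(\theta,z)\bigr)-\eps\,\psi_v(\theta)\arctan z .
\]
Directly from the definition:
\begin{enumerate}
\item[(R1)] $R_v$ is within $O(\eps)$ of a constant in the $C^2$ norm, and
$|R_v-\rho|<\delta/4$.
\item[(R2)] $\partial_zR_v\le0$, with equality exactly when
$\theta\in J_v$ and $y_v\in C_v$. At such points $dR_v=0$.
\end{enumerate}
If $v$ is instead the center of a blocker of radius $\rho_v$, put
$R_v=\rho_v-\eps\arctan z$. In either case the \emph{pillar} at $v$ is the
set $\{|w-v|<R_v(\arg(w-v),z)\}$. For a vertex $v$, the functions
$(\theta,y_v)$ are coordinates on the boundary of the pillar, and the arcs
$A_{v,y}$ are the level curves of $y_v$ over $J_v$.

Let $\beta:\R\to[-1,1]$ be smooth and nondecreasing, with $\beta(t)=t$
near $0$ and $\beta(t)=\pm1$ for $\pm t\ge\delta/2$. Define
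$G=\beta(|w-v|-R_v)$ over the $\delta$-neighborhood of each pulley and
blocker, and $G=1$ elsewhere. Then $G$ is a terrain of radius $3$. The set
$\{G<0\}$ is the union of the pillars, and by (R2) the cliff set is
\[
\Lambda=\bigcup_{v\text{ a vertex}}\ \bigcup_{y\in C_v}A_{v,y}.
\]
Let $\Domain$ be the smooth ball given by Lemma~\ref{lem:terrain}.

\subsection{The local geodesics}

\begin{lemma}\label{lem:exist}
Let $(y_k)$ be a walk in $C_0$, with $y_{k+1}-y_k=a_{j_k}$. The
concatenation of the curves $\Gamma_{j_k,y_k}$, parametrized by arclength,
is a bi-infinite local geodesic of $\Domain$.
\end{lemma}

\begin{proof}
The concatenation is a continuous Legendrian lift of a $C^1$, piecewise
smooth plane curve. So it is itself $C^1$ and piecewise smooth. It lies in
$Z_3$, and by \eqref{eq:Cv} all its arcs lie in $\Lambda$.

We check that its straight segments avoid the pillars. By (B2), only the
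pillars at the two ends of a segment matter. Parametrize the segment by
arclength $s$ from an endpoint on $A_{v,y}$. The derivative of $f_v$ along
it vanishes at $s=0$, so \eqref{eq:hessian} gives
$f_v\ge r_v(y)^2+s^2/2$. Since $|w-v|\le6$, it follows that
\[
|w(s)-v|\ge r_v(y)+s^2/24 .
\]
In particular $\theta'(s)$ and $z'(s)$ are $O(1)$. By (R1), (R2) and
Taylor's formula,
\[
R_v(\theta(s),z(s))\le r_v(y)+O(\eps)s^2 .
\]
For small $\eps$ the segment therefore lies in $\Domain$.

Now let $c$ be one of the arcs, with unit speed. Then $c''\perp c'$.
Differentiating $\langle Y,c'\rangle=0$ gives $c''\perp Y$, because $Y$ is
Killing. On $\Lambda$ the vectors $c'$ and $Y$ span the tangent plane of
$\partial\Domain$, so $c''$ is a multiple of $\nu$. By (R2),
$\nu=-\nabla f_v/|\nabla f_v|$ there. Since $f_v$ is constant on $c$,
\[
\langle\nabla f_v,c''\rangle=-\nabla^2f_v(c',c')<0 .
\]
So the multiple is positive, and Lemma~\ref{lem:equation} applies.
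\end{proof}

\begin{lemma}\label{lem:zero}
Every bi-infinite local geodesic $\gamma$ of $\Domain$ is Legendrian.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:terrain}(a), it suffices to show that $p=0$ when $p$ is
constant. In that case, by Lemma~\ref{lem:terrain}(b), there is a vertex
$v$ for which the set $T_v$ of times spent in
$\bigcup_{y\in C_v}A_{v,y}$ has positive measure. The function
$y_v\circ\gamma$ is $C^1$ near $T_v$ and maps $T_v$ into the null set
$C_v$. Its derivative must therefore vanish at some time in $T_v$. At that
time $\gamma'$ is tangent to $\partial\Domain$, as it is at every boundary
contact, and annihilates $y_v$. So it is tangent to an arc $A_{v,y}$, and
$p=0$.
\end{proof}

\begin{lemma}\label{lem:all}
Up to translation and reversal of the parameter, every bi-infinite local
geodesic $\gamma$ of $\Domain$ is one of those in Lemma~\ref{lem:exist}.
\end{lemma}

\begin{proof}
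By Lemma~\ref{lem:zero}, part (b) of Lemma~\ref{lem:terrain} applies. At
each time in $T=\gamma^{-1}(\Lambda)$, the velocity is tangent to
$\partial\Domain$ and orthogonal to $Y$. It is thus tangent to the arc
$A_{v,y}$ through that point.

A component of $\R\setminus T$ therefore gives a Legendrian segment in
$Z_3$ that is tangent at its ends to arcs $A_{v,y}$ and
$A_{\tilde v,\tilde y}$. By \eqref{eq:hessian}, $f_v$ has only one
critical point on this segment, so $\tilde v\ne v$. Its chord is a common
tangent with angles of contact in $J_v$ and $J_{\tilde v}$, and the
segment avoids the pillars over the blockers. By (B3), the chord is an
edge tangent.

In particular the lengths of these segments are bounded below. So $T$ is a
locally finite union of closed intervals, some of which may be points.
Since the sets $C_v$ are totally disconnected, $\gamma$ maps each such
interval into a single arc $A_{v,y}$. It does so monotonically, being
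$C^1$ with unit speed, and hence the interval is bounded. The orientation
of an edge tangent agrees with that of the arcs at both its ends. After
reversing $\gamma$ if necessary, all its arcs and segments are therefore
traversed positively. Thus $\gamma$ makes a bi-infinite succession of
circuits, each following some $Q_j$ from $0$ back to $0$.

Suppose a segment over the edge tangent from $v$ to $\tilde v$ joins
$A_{v,y}$ to $A_{\tilde v,\tilde y}$. Then
\[
z_{\tilde v}(\tilde y)=z_v(y)+h\bigl(r_v(y),r_{\tilde v}(\tilde y)\bigr),
\]
where $h$ is the rise of a Legendrian lift of the path from $\theta_v$ to
$\theta_{\tilde v}$ along the two circles and their edge tangent. This $h$
is a smooth function of the two radii, independent of $\eps$. By
\eqref{eq:slow}, for small $\eps$ the equation has at most one solution
$\tilde y$ for each $y$. If the edge belongs to $Q_j$, then $\Gamma_{j,y}$
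exhibits the solution: $\tilde y=y$ if $\tilde v\ne0$, and
$\tilde y=y+a_j$ if $\tilde v=0$.

A circuit of $Q_j$ starting on $A_{0,y}$ is therefore $\Gamma_{j,y}$. The
arcs $A_{0,y_k}$ visited in succession lie in $\Lambda$, so $(y_k)$ is a
walk in $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walks}]
For $n=3$, use Lemmas~\ref{lem:exist} and~\ref{lem:all}. The walk is
recovered from the positively oriented geodesic by listing the arcs
$A_{0,y}$ along which it runs. So the correspondence is bijective, and the
geodesic is closed exactly when the walk is periodic.

For $n>3$, add coordinates $\xi\in\euc^{n-3}$ fixed by the flow of $Y$,
and put
\[
\widehat G=\beta\bigl(G(w,z)+|\xi|^2(2+\arctan z)\bigr).
\]
This is a terrain of radius $5$ with cliff set $\Lambda\times\{0\}$. Let
$\widehat\Domain$ be its smooth ball. In the slice $\xi=0$, the set
$\{\widehat G\ge0\}$ is $\{G\ge0\}$, and the two have the same normals. By
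Lemma~\ref{lem:equation}, a curve in $Z_3\times\{0\}$ is a local geodesic
of $\widehat\Domain$ exactly when it is one of $\Domain$.

By Lemma~\ref{lem:terrain}(b), a bi-infinite local geodesic of
$\widehat\Domain$ with constant momentum lies in the convex hull of
$\Lambda\times\{0\}$. It is thus a local geodesic of $\Domain$, and its
momentum is $0$. By Lemma~\ref{lem:terrain}(a), all bi-infinite local
geodesics of $\widehat\Domain$ have momentum $0$. So they are exactly
those of $\Domain$.
\end{proof}

\begin{remark}
Escape on these domains is fragile. Replace $F$ by $F_t$, $t>0$, in the
proof of Lemma~\ref{lem:terrain}. Then a local geodesic of constant
momentum is straight, so there is no bi-infinite local geodesic at all.
These domains converge smoothly to $\Domain$ as $t\to0$. Our construction
also depends on functions that vanish to infinite order, and we do not
know whether a domain in $\euc^3$ with real-analytic boundary can have the
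property in Theorem~\ref{thm:main}(a).
\end{remark}

\section{Prescribed escape routes in four dimensions}

With one more dimension, a translation can replace the screw motion, and
arbitrary symbolic patterns can be imposed. A \emph{binary subshift} is a
nonempty closed shift-invariant set $\Sigma\subset\{1,2\}^{\Z}$. We give
the set of parametrized bi-infinite local geodesics the compact-open
topology, and the flow that translates the parameter.

\begin{theorem}\label{thm:subshift}
For every binary subshift $\Sigma$ there are a smooth ball in $\euc^4$ and
a compact flow-invariant set $\mathcal G$ of its bi-infinite local
geodesics such that:
\begin{enumerate}
\item[(a)] the flow on $\mathcal G$ is a suspension of $\Sigma$, with
continuous positive return time;
\item[(b)] every bi-infinite local geodesic, or its reverse, belongs to
$\mathcal G$.
\end{enumerate}
\end{theorem}

\begin{ex}
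Let $\Sigma$ be the Thue--Morse shift. The pattern that the evader was
free to choose in \cite[Remark~19]{ABG10} is now forced on every
bi-infinite local geodesic, and in particular on the limit geodesics of
every escape with $L_0<\pi$.
\end{ex}

We use three published facts.
\begin{enumerate}
\item Some $C^\infty$ metric of positive curvature on the $2$-sphere has a
hyperbolic closed geodesic with a transverse homoclinic orbit \cite{KW94}.
Indeed, metrics whose geodesic flow has a nontrivial hyperbolic basic set
are $C^2$-dense \cite{Con10}.
\item A $C^\infty$ metric of positive curvature on the $2$-sphere is
induced by a $C^\infty$ strictly convex surface $S\subset\euc^3$
\cite{Nir53}.
\item Near a hyperbolic closed orbit and a transverse homoclinic orbit
there is a compact hyperbolic invariant set with the following coding. For
each bi-infinite sequence of sufficiently large integers $n_k$, it
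contains exactly one orbit that makes $n_k$ turns near the closed orbit
between its $k$th and $(k+1)$st excursions along the homoclinic orbit
\cite{Sma65,Shi67}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:subshift}]
Take $S$ as in (1) and (2), and allow only $n_k\in\{N+1,N+2\}$ in (3).
These orbits meet a small section across the homoclinic orbit in a compact
set $K$ of unit vectors, on which the first return map is the shift on
$\{1,2\}^{\Z}$. By hyperbolicity, two points of $K$ whose sequences agree
for $|k|\le\ell$ are at distance $O(\lambda^{N\ell})$, where $\lambda<1$
is independent of $N$. Fix $N$ with $4\lambda^N<1$. There are
$2^{2\ell+1}$ such central words, so $K$ has one-dimensional Hausdorff
measure zero.

Let $K_\Sigma\subset K$ correspond to $\Sigma$. Let $\mathcal G$ consist
of the geodesics $\gamma_e$ of $S$ with initial vector $e\in K_\Sigma$,
together with their translates. Then (a) holds. Let $\Lambda_0\subset S$
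be the union of their images, a compact set.

We claim that a bi-infinite geodesic $c$ of $S$ contained in $\Lambda_0$
belongs to $\mathcal G$ up to reversal. Otherwise $c$ is nowhere tangent
to a member of $\mathcal G$. Every $s\in[0,1]$ satisfies
$c(s)=\gamma_e(t)$ for some $e\in K_\Sigma$ and some $t$ between $0$ and
the maximal return time. By transversality, near each such triple
$(s,t,e)$ the equation determines $(s,t)$ as a smooth function of $e$. By
compactness, $[0,1]$ is then covered by finitely many Lipschitz images of
subsets of $K$. These have measure zero, a contradiction.

Choose a smooth function $g$ on $\euc^3$ that is negative inside $S$,
positive outside, tends to infinity, and has $dg\ne0$ on $S$. Choose a
bounded smooth $\psi\ge0$ vanishing exactly on $\Lambda_0$. Take $A=0$,
and with $\beta$ as before put
\[
G(w,z)=\beta\bigl(g(w)+\psi(w)\arctan z+(\arctan z)^3\bigr).
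\]
The $z$-derivative of the argument of $\beta$ is positive except on
$\Lambda_0\times\{0\}$, where its gradient is $(\nabla g,0)$. So $G$ is a
terrain with cliff set $\Lambda_0\times\{0\}$. Let $\Domain$ be the smooth
ball of Lemma~\ref{lem:terrain}, and identify $S$ with $S\times\{0\}$. On
the cliff set, $\nu$ is the inward normal of $S$. By
Lemma~\ref{lem:equation}, the members of $\mathcal G$ are local geodesics
of $\Domain$.

Conversely, let $\gamma$ be a bi-infinite local geodesic of $\Domain$.
Here $p=z'$, so $z\circ\gamma$ is concave and bounded, hence constant. By
Lemma~\ref{lem:terrain}(b), $\gamma$ can leave $\Lambda_0$ only along
straight segments with both ends on $S$. Such a segment would pass inside
$S$, where $G<0$. So $\gamma$ lies in $\Lambda_0$, and by
Lemma~\ref{lem:equation} it is a geodesic of $S$. The claim gives (b).
\end{proof}

\appendix

\section{Background}

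The following description of geodesics in the presence of an obstacle is
well known; see \cite{MS83,ABB87}. We include a proof because we use both
directions, with no assumption on the set of times of boundary contact.

\begin{lemma}\label{lem:equation}
Let $\Domain$ be a domain with outward unit normal $\nu$. A unit-speed
curve $\gamma$ in $\Domain$ is a local geodesic if and only if $\gamma'$
is locally Lipschitz and, almost everywhere, $\gamma''=0$ at interior
points and $\gamma''=\kappa\nu$ with $\kappa\ge0$ at boundary points. In
that case $\kappa$ is bounded by a constant depending only on $\Domain$.
\end{lemma}

\begin{proof}
Choose $k$ so that $\Domain$ has reach at least $1/k$. By
\cite[Theorem~4.8]{Fed59},
\[
\langle\nu(x),x'-x\rangle\le\tfrac k2|x'-x|^2
\qquad(x\in\partial\Domain,\ x'\in\Domain),
\]
and nearest-point projection to $\Domain$ multiplies the speed of a curve
at distance $d<1/k$ by at most $(1-kd)^{-1}$.

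Suppose $\gamma$ minimizes length, and hence energy, on an interval. Let
$V$ be a smooth vector field compactly supported in that interval.
Comparing $\gamma$ with the projection of $\gamma+tV$ gives
\[
\int|\gamma'|^2\le
\int\frac{|\gamma'+tV'|^2}
{\bigl(1-k\operatorname{dist}(\gamma+tV,\Domain)\bigr)^2}.
\]
Differentiating at $t=0^+$, by dominated convergence, we obtain
\[
-\int\langle\gamma',V'\rangle\le
k\int_{\gamma\in\partial\Domain}\max\{\langle V,\nu\rangle,0\}.
\]
Since $V$ is arbitrary, $\gamma''$ is a bounded function of the stated
form, with $\kappa\le k$.

Conversely, suppose $\gamma$ satisfies the equation. Let $\gamma+V$ be a
constant-speed curve in $\Domain$ with the same endpoints and parameter
interval. Then
\[
\int|\gamma'+V'|^2-\int|\gamma'|^2
=\int|V'|^2-2\int\langle\gamma'',V\rangle
\ge\int|V'|^2-k\|\kappa\|_\infty\int|V|^2 .
\]
On a short interval this is nonnegative by Wirtinger's inequality. So
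$\gamma$ minimizes length there.
\end{proof}

\begin{thebibliography}{ABG10}

\bibitem[ABB87]{ABB87} S.~Alexander, I.~D.~Berg and R.~Bishop, \emph{The
Riemannian obstacle problem}, Illinois J. Math. \textbf{31} (1987),
167--184.

\bibitem[ABB93]{ABB93} S.~Alexander, I.~D.~Berg and R.~Bishop,
\emph{Geometric curvature bounds in Riemannian manifolds with boundary},
Trans. Amer. Math. Soc. \textbf{339} (1993), 703--716.

\bibitem[ABG10]{ABG10} S.~Alexander, R.~Bishop and R.~Ghrist, \emph{Total
curvature and simple pursuit on domains of curvature bounded above}, Geom.
Dedicata \textbf{149} (2010), 275--290. Numbering as in arXiv:0909.4113.

\bibitem[BR12]{BR12} V.~Bangert and N.~R\"ottgen, \emph{Isoperimetric
inequalities for minimal submanifolds in Riemannian manifolds: a
counterexample in higher codimension}, Calc. Var. Partial Differential
Equations \textbf{45} (2012), 455--466.

\bibitem[BBK14]{BBK14} M.~Bramson, K.~Burdzy and W.~Kendall, \emph{Rubber
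bands, pursuit games and shy couplings}, Proc. London Math. Soc.
\textbf{109} (2014), 121--160. Numbering as in arXiv:1207.0597.

\bibitem[BH99]{BH99} M.~Bridson and A.~Haefliger, \emph{Metric Spaces of
Non-positive Curvature}, Springer, 1999.

\bibitem[Con10]{Con10} G.~Contreras, \emph{Geodesic flows with positive
topological entropy, twist maps and hyperbolicity}, Ann. of Math.
\textbf{172} (2010), 761--808.

\bibitem[DT89]{DT89} J.-M.~Dumont and A.~Thomas, \emph{Syst\`emes de
num\'eration et fonctions fractales relatifs aux substitutions}, Theoret.
Comput. Sci. \textbf{65} (1989), 153--169.

\bibitem[EH94]{EH94} Y.~Eliashberg and H.~Hofer, \emph{A Hamiltonian
characterization of the three-ball}, Differential Integral Equations
\textbf{7} (1994), 1303--1324.

\bibitem[Fed59]{Fed59} H.~Federer, \emph{Curvature measures}, Trans. Amer.
Math. Soc. \textbf{93} (1959), 418--491.

\bibitem[FX18]{FX18} D.-J.~Feng and Y.~Xiong, \emph{Affine embeddings of
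Cantor sets and dimension of $\alpha\beta$-sets}, Israel J. Math.
\textbf{226} (2018), 805--826.

\bibitem[GRZ14]{GRZ14} H.~Geiges, N.~R\"ottgen and K.~Zehmisch,
\emph{Trapped Reeb orbits do not imply periodic ones}, Invent. Math.
\textbf{198} (2014), 211--217.

\bibitem[Kat79]{Kat79} Y.~Katznelson, \emph{On $\alpha\beta$-sets}, Israel
J. Math. \textbf{33} (1979), 1--4.

\bibitem[KW94]{KW94} G.~Knieper and H.~Weiss, \emph{A surface with
positive curvature and positive topological entropy}, J. Differential
Geom. \textbf{39} (1994), 229--249.

\bibitem[LNP19]{LNP19} G.~L\'opez-Acedo, A.~Nicolae and B.~Pi\c{a}tek,
\emph{``Lion-Man'' and the fixed point property}, Geom. Dedicata
\textbf{202} (2019); arXiv:1712.04005.

\bibitem[MS83]{MS83} A.~Marino and D.~Scolozzi, \emph{Geodetiche con
ostacolo}, Boll. Un. Mat. Ital. B (6) \textbf{2} (1983), 1--31.

\bibitem[Nir53]{Nir53} L.~Nirenberg, \emph{The Weyl and Minkowski problems
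in differential geometry in the large}, Comm. Pure Appl. Math. \textbf{6}
(1953), 337--394.

\bibitem[Shi67]{Shi67} L.~P.~Shilnikov, \emph{On a Poincar\'e--Birkhoff
problem}, Math. USSR-Sb. \textbf{3} (1967), 353--371.

\bibitem[Sma65]{Sma65} S.~Smale, \emph{Diffeomorphisms with many periodic
points}, in Differential and Combinatorial Topology, Princeton Univ.
Press, 1965, 63--80.

\end{thebibliography}

\end{document}
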